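# Low-Rank Regression without Strict Complementarity: Local Sharpness Singles Out the Euclidean Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The locally adaptive ADMM of Xu, Liu, Lin and Yang sets its penalty from the exponent $\theta$ of a local error bound. It was tested on two nuclear norm problems, low-rank representation and robust low-rank regression, without a value of $\theta$ for either. We ask which losses allow $\theta$ to be fixed before the data are seen. When each residual column is measured in the Euclidean norm, we prove that $\theta=1/2$ is valid for all data, with no uniqueness, strict complementarity or statistical assumption. In dimension at least three, this property characterizes the norms induced by an inner product. For every $\ell_p$ loss with $p\ne2$, the exponent can be exponentially small in the matrix size. For the $\ell_1$ loss and a $d\times m$ unknown other than a scalar, its worst value is exactly $2^{-\min(d,m)}$. As a consequence, locally adaptive ADMM solves every low-rank representation problem in $\widetilde O(1/\sqrt\epsilon)$ iterations, and the proximal gradient method converges linearly on every instance of its Huber variant.

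## 1 Introduction

We study the nuclear norm regularized regression problem

$$\min_{X\in\mathbb R^{d\times m}}\ F(X)\triangleq\lambda\|X\|_*+\sum_{j=1}^m\ell(\mathbf c_j-A\mathbf x_j),\tag{1}$$

where $\lambda>0$, $A\in\mathbb R^{n\times d}$, $C\in\mathbb R^{n\times m}$, and $\ell:\mathbb R^n\to[0,\infty)$ is convex. The vectors $\mathbf x_j$ and $\mathbf c_j$ are the columns of $X$ and $C$. With $\ell=\|\cdot\|_2$, the choice $C=A$ gives **low-rank representation** (LRR) [9], and $A=I$ gives outlier pursuit [12]. With $\ell=\|\cdot\|_1$, we obtain **robust regression with a low-rank regularizer** (RR-LR).

Xu, Liu, Lin and Yang [13] showed that ADMM with a suitable penalty schedule, called LA-ADMM, needs $\widetilde O(1/\epsilon^{1-\theta})$ iterations under a local error bound with exponent $\theta$. The schedule depends on $\theta$. For the generalized lasso this causes no difficulty, because a valid exponent can be read from the loss: it is $1$ for piecewise linear losses and $1/2$ for piecewise quadratic ones. Their deterministic experiments, however, use LRR and RR-LR. They list the exponent of RR-LR as open and do not discuss that of LRR.

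This leads to our question: *for which losses can a valid exponent for (1) be read from the loss alone?* Existing theory offers little hope, since the usual error bound for nuclear norm problems can fail without strict complementarity [15]. The lasso also suggests that the polyhedral loss should be the sharper one. We find the opposite.

| Loss $\ell$ | Worst exponent over all data | Result |
|---|---|---|
| $\ell_2$ norm, or its Huber smoothing | exactly $1/2$ | Theorem 1, Proposition 2 |
| any norm not induced by an inner product, $n\ge3$ | at most $1/4$, already for $d=m=2$ | Theorem 3 |
| $\ell_p$ norm, $1\le p<\infty$, $p\neq2$ | at most $2^{-k}$ for $A=I$ of size $4k$ | Theorem 4 |
| $\ell_1$ or $\ell_\infty$ norm, $dm>1$ | exactly $2^{-\min(d,m)}$ | Theorem 5 |

## 2 Related Work

We restrict the review to error bounds for matrix problems. Zhou and So [15] proved an error bound for smooth losses with a nuclear norm regularizer under a strict complementarity condition, and gave a counterexample without it. Conditions of this type also underlie the quadratic growth results of Drusvyatskiy and Lewis [3], Yu et al. [14] and, recently, Häusner et al. [6]. Ding and Wang [1] obtained sharpness from statistical assumptions.

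The closest unconditional result that we know is due to Fadili et al. [5]. They showed that the noiseless problem $\min\{\|X\|_*:AX=C\}$ always has a strong minimizer. Theorem 1 differs in three respects: (i) it treats the penalized model, in which residual columns may be nonzero; (ii) it allows many minimizers; (iii) it has a converse.

For semidefinite feasibility, Sturm [11] proved a Hölder error bound in which each facial reduction step halves the exponent, and showed by repeated squaring that this loss can occur. Lourenço [10] extended the bound to other cones, including those with polyhedral factors. Theorem 5(a) combines their argument with the growth property of the nuclear norm from [15], and our bad instances borrow the idea of repeated squaring. The new point is that such chains can be built although (1) has a single matrix $A$ and a loss that separates over columns. Theorem 1 shows that for the Euclidean loss this structure rules them out.

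## 3 Preliminaries

Write $F_*$ for the optimal value of (1), $\Omega_*$ for the set of minimizers, and $\mathcal S_\epsilon=\{X:F(X)\le F_*+\epsilon\}$. These sets are compact. Distances use the Frobenius norm, $\|W\|_2$ is the spectral norm, and $\mathbb S^r$ is the space of symmetric $r\times r$ matrices. Constants in $O(\cdot)$ may depend on the instance and on the bounded set under consideration.

**Definition 1** (Local error bound [13]). *$F$ satisfies the local error bound (LEB) with exponent $\theta\in(0,1]$ if, for some $\epsilon,c>0$,*

$$\operatorname{dist}(X,\Omega_*)\le c\,(F(X)-F_*)^\theta\qquad\text{for all }X\in\mathcal S_\epsilon .$$

*We denote by $\theta_*(F)$ the supremum of the valid exponents.*

**Remark:** By compactness, an LEB on one sublevel set gives an LEB with the same exponent on every sublevel set.

**Certificates.** For $U\in\mathbb R^{n\times m}$ with columns $\mathbf u_j$, put

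$$W=A^\top U/\lambda,\qquad g_j(\mathbf e)=\ell(\mathbf e)-\mathbf u_j^\top\mathbf e-\inf_{\mathbf e'}\big(\ell(\mathbf e')-\mathbf u_j^\top\mathbf e'\big).$$

Suppose that $\|W\|_2\le1$ and the infima are finite. Then each term on the right of

$$F(X)-F_*=\lambda\big(\|X\|_*-\langle W,X\rangle\big)+\sum_{j=1}^m g_j(\mathbf c_j-A\mathbf x_j)\tag{2}$$

is nonnegative, and the two sides differ by a constant. If the right side vanishes at some $X$, then (2) holds identically and we call $U$ a *certificate*. The subgradient optimality condition for (1) shows that a certificate exists. When $\ell$ is a norm and $\mathbf u_j$ has dual norm at most one, the infimum in $g_j$ is zero.

Split the singular value decomposition as $W=LR^\top+W'$, where the $r$ columns of $L$ and $R$ are the singular vectors for the value $1$, and $\sigma\triangleq\|W'\|_2<1$. Let

$$\mathcal K=\{LSR^\top:S\in\mathbb S^r,\ S\succeq0\},$$

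with $\mathcal K=\{0\}$ if $r=0$. *Strict complementarity* means that, for some certificate, a minimizer has rank $r$. The next lemma is a form of a result in [15]. All proofs are in the supplement.

**Lemma 1.** *The function $\|X\|_*-\langle W,X\rangle$ vanishes exactly on $\mathcal K$, and*

$$\operatorname{dist}(X,\mathcal K)^2\le\frac{6\|X\|_*}{1-\sigma}\big(\|X\|_*-\langle W,X\rangle\big).$$

We also use Hoffman's bound [7]: the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the largest violation.

## 4 Local Sharpness for Euclidean Losses

In this section $\ell(\mathbf e)=\phi(\|\mathbf e\|_2)$. We impose a condition on the scalar function $\phi$ and none on the data.

**Assumption 1.** *(a) $\phi:[0,\infty)\to[0,\infty)$ is convex and vanishes exactly at $0$. (b) Whenever $a\ge0$ and $\phi(t)-at$ has a nonempty set $T_a$ of minimizers, we have $\operatorname{dist}(t,T_a)^2=O\big(\phi(t)-at-\min_{t'}(\phi(t')-at')\big)$ on bounded sets.*

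This holds for $t$, for $t^2$, for the Huber function, and for $\sqrt{t^2+\mu^2}-\mu$ with $\mu>0$.

**Theorem 1.** *Under Assumption 1, $F$ satisfies the LEB with $\theta=1/2$ for every $A$, every $C$ and every $\lambda>0$.*

**Remark:** At a minimizer, each residual is a multiple of $\mathbf u_j$. The difference of two minimizers therefore determines a symmetric matrix $M$, of rank at most $r$, that has every nonzero $\mathbf u_j$ as an eigenvector. The positive part of $M$ has the same eigenvectors. This lets us replace the semidefinite constraint by a packing constraint $\sum_i\alpha_i\Delta_i\preceq P$, with $\alpha_i\ge0$ and $\Delta_i\succeq0$. A violated packing constraint is repaired by shrinking $\alpha$, which costs nothing in the exponent.

The exponent is exact in the usual setting of LRR, where the data points are linearly dependent.

**Proposition 2.** *Under Assumption 1, if $\ker A\ne\{0\}$ and $\Omega_*\neq\{0\}$, then $\theta_*(F)=1/2$.*

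**Remark:** Strict complementarity can fail for LRR. Let $C=A\in\mathbb R^{3\times3}$ have unit columns with pairwise inner products $-1/4$, and let $\lambda=5/4$. Then $X=0$ is optimal, $U=A$ is the only certificate, and $r=2$. The three eigenvectors $\mathbf u_j$ are independent and pairwise nonorthogonal, so any $M$ as above is a multiple of $I$. Its rank is at most two, so $M=0$. Hence $X=0$ is the only minimizer.

## 5 Local Sharpness for Non-Euclidean Losses

We first show that no other norm has the property in Theorem 1, however smooth or curved it is.

**Theorem 3.** *Let $\ell$ be a norm on $\mathbb R^n$, $n\ge3$. Then (1) satisfies the LEB with $\theta=1/2$ for all data if and only if $\ell$ is induced by an inner product. For any other norm, there is an instance with $d=m=2$, a unique minimizer, and $\theta_*(F)\le1/4$.*

**Remark:** The proof turns an asymmetric pair for Birkhoff orthogonality into an indefinite direction that the loss does not penalize. For $\ell_p$ norms, these directions can be chained.

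**Theorem 4.** *Let $\ell=\|\cdot\|_p$ with $1\le p<\infty$ and $p\ne2$. For every $k\ge1$, there is an instance with $n=d=m=4k$, $A=I$, a unique minimizer, and $\theta_*(F)\le2^{-k}$.*

For polyhedral norms we determine the worst case in each matrix size.

**Theorem 5.** *Let $k=\min(d,m)$.*

*(a) If $\ell$ is a polyhedral norm, then $F$ satisfies the LEB with $\theta=2^{-k}$ for all data.*

*(b) If $\ell$ is the $\ell_1$ or $\ell_\infty$ norm and $dm>1$, there is an instance with integer data, $n\le4k$, a unique minimizer, and $\theta_*(F)=2^{-k}$.*

**Remark:** The instance in (b) encodes Heron's iteration $w\mapsto(w+1/w)/2$, one step per column. The effect is visible at small sizes. For the $\ell_1$ loss and a $5\times5$ unknown, all data are integers of magnitude at most $6$. Yet a matrix with objective error below $10^{-23}$ differs from the minimizer by $0.96$ in one entry. Theorems 1, 4 and 5 together show that $p=2$ is the only $p\in[1,\infty]$ that admits a positive exponent independent of the dimensions.

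The bad polyhedral instances are exceptional, as follows from the generic nondegeneracy theorem of [2].

**Proposition 6.** *Let $\ell$ be a polyhedral norm, and fix $A$ and $\lambda$. For Lebesgue almost every $C$, $F$ satisfies the LEB with $\theta=1/2$.*

## 6 Applications

We use three known convergence results, each for convex problems with a nonempty compact optimal set.

- For an objective $f(X)+\psi(AX-C)$ with $\psi$ Lipschitz and an LEB exponent $\theta$, LA-ADMM finds an $\epsilon$-optimal point in $\widetilde O(1/\epsilon^{1-\theta})$ iterations [13, Theorem 2].
- If $f$ is accessed through bounded stochastic subgradients, the stochastic version LA-SADMM needs $\widetilde O(1/\epsilon^{2(1-\theta)})$ iterations with high probability [13, Theorem 4].
- If one term of the objective has a Lipschitz gradient and $\theta=1/2$, the proximal gradient method converges linearly in objective value [3].

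**Low-rank Representation and Outlier Pursuit.** For LA-ADMM, take $f=\lambda\|\cdot\|_*$ and let $\psi$ be the sum of the column norms. For LA-SADMM, take $f(X;j)=m\|\mathbf c_j-A\mathbf x_j\|_2$ with $j$ uniform, and compose $\psi=\lambda\|\cdot\|_*$ with the identity map. Theorem 1 gives the following.

**Corollary 7.** *On every instance of LRR or outlier pursuit, LA-ADMM and LA-SADMM with the parameters of [13] for $\theta=1/2$ have complexities $\widetilde O(1/\sqrt\epsilon)$ and $\widetilde O(1/\epsilon)$, respectively. If the column norm is replaced by its Huber smoothing, the proximal gradient method converges linearly on every instance.*

The guarantees available without an exponent are $O(1/\epsilon)$ and $O(1/\epsilon^2)$. A genericity argument in $C$ would not give Corollary 7, because LRR fixes $C=A$.

**Robust Regression with a Low-rank Regularizer.** The synthetic instance in [13] adds Gaussian noise to $C$. By Proposition 6, it satisfies the LEB with $\theta=1/2$ almost surely. By Theorem 5, the largest exponent valid for all data is $2^{-\min(d,m)}$. This limits the guarantee that an LEB can supply, but it is not a lower bound on the iteration count.

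## 7 Conclusion

For nuclear norm regression with a columnwise norm loss in dimension at least three, quadratic growth holds for all data exactly when the norm is Euclidean. This supplies the exponent that locally adaptive ADMM needs for low-rank representation. For robust regression with the $\ell_1$ loss, we found the exact worst exponent. The constant $c$ in our bounds depends on the data, and we have not estimated it.

---

# Supplementary Materials

## 1 Proof of Lemma 1

On $\mathcal K$, both $\|X\|_*$ and $\langle W,X\rangle$ equal $\operatorname{tr}S$. It remains to prove the inequality.

Take unit vectors with orthogonal decompositions $\mathbf a=L\alpha+\mathbf a'$ and $\mathbf b=R\beta+\mathbf b'$, and put $\delta=1-\mathbf a^\top W\mathbf b$. Since $\mathbf a^\top W\mathbf b\le\alpha^\top\beta+\sigma\|\mathbf a'\|_2\|\mathbf b'\|_2$,

$$2\delta\ge\|\alpha-\beta\|_2^2+(1-\sigma)\big(\|\mathbf a'\|_2^2+\|\mathbf b'\|_2^2\big).$$

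Consequently,

$$\|\mathbf a\mathbf b^\top-L\alpha\alpha^\top R^\top\|_F\le\|\mathbf a'\|_2+\|\mathbf b'\|_2+\|\alpha-\beta\|_2\le\sqrt{6\delta/(1-\sigma)}.$$

Apply this to each term of a singular value decomposition $X=\sum_i s_i\mathbf a_i\mathbf b_i^\top$. As $\mathcal K$ is a convex cone, $\operatorname{dist}(X,\mathcal K)\le\sum_i s_i\sqrt{6\delta_i/(1-\sigma)}$. The Cauchy–Schwarz inequality finishes the proof, because $\sum_i s_i=\|X\|_*$ and $\sum_i s_i\delta_i=\|X\|_*-\langle W,X\rangle$. $\square$

## 2 Proof of Theorem 1

Fix a certificate $U$. If $r=0$, then $\Omega_*=\{0\}$ and the claim follows from (2) and Lemma 1. Assume $r\ge1$, and define the linear space

$$\mathcal L=\{(\Delta,\mathbf s)\in\mathbb S^r\times\mathbb R^m:\ AL\Delta R^\top=U\operatorname{Diag}(\mathbf s)\}.$$

The main step is the following lemma, where $\mathbf s^\pm=\max(\pm\mathbf s,0)$ entrywise.

**Lemma 2.** *If $(\Delta,\mathbf s)\in\mathcal L$, there are $\Delta^+,\Delta^-\succeq0$ with $\Delta=\Delta^+-\Delta^-$ and $(\Delta^\pm,\mathbf s^\pm)\in\mathcal L$. If also $\mathbf s\ge0$, then $\Delta\succeq0$.*

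*Proof.* Let $B=AL$. We have $B^\top U=\lambda L^\top W=\lambda R^\top$, so $B$ has full column rank. The symmetric matrix $M=B\Delta B^\top/\lambda$ satisfies

$$MU=B\Delta R^\top=U\operatorname{Diag}(\mathbf s),$$

that is, $M\mathbf u_j=s_j\mathbf u_j$ for all $j$. Its spectral positive and negative parts therefore satisfy $M^\pm\mathbf u_j=s_j^\pm\mathbf u_j$. Their ranges lie in the range of $B$. Hence $M^\pm=B\Delta^\pm B^\top/\lambda$, where $\Delta^\pm=\lambda B^\dagger M^\pm(B^\dagger)^\top\succeq0$. This proves the first claim. If $\mathbf s\ge0$, then $B\Delta^-R^\top=0$, so $\Delta^-=0$. $\square$

*Proof of Theorem 1.* **Step 1: the residuals.** Let $a=\|\mathbf u_j\|_2$. Then

$$g_j(\mathbf e)=\Big[\phi(\|\mathbf e\|_2)-a\|\mathbf e\|_2-\min_{t\ge0}(\phi(t)-at)\Big]+\Big[a\|\mathbf e\|_2-\mathbf u_j^\top\mathbf e\Big].$$

Both brackets are nonnegative, and the minimum is attained because $g_j$ has a zero. If $a>0$, put $I_j=T_a/a$ and note that

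$$\Big\|\mathbf e-\frac{\|\mathbf e\|_2}{a}\mathbf u_j\Big\|_2^2=\frac{2\|\mathbf e\|_2}{a}\big(a\|\mathbf e\|_2-\mathbf u_j^\top\mathbf e\big).$$

If $a=0$, put $I_j=T_0=\{0\}$. In both cases $I_j$ is a closed interval and $g_j$ vanishes exactly on $I_j\mathbf u_j$. By Assumption 1, on bounded sets,

$$\operatorname{dist}(\mathbf e,I_j\mathbf u_j)=O\Big(\sqrt{g_j(\mathbf e)}\Big).\tag{3}$$

Define the polyhedron

$$\mathcal P=\Big\{(S,\mathbf t)\in\mathbb S^r\times\prod_jI_j:\ ALSR^\top+U\operatorname{Diag}(\mathbf t)=C\Big\},$$

and let $\mathcal P_+$ be its subset with $S\succeq0$. By (2), $\Omega_*=\{LSR^\top:(S,\mathbf t)\in\mathcal P_+\}$. The set $\mathcal P_+$ is nonempty and compact, since $\Omega_*$ is and $\mathbf t$ is an affine function of $S$ on $\mathcal P$.

**Step 2: a least element.** Choose $(P,\boldsymbol\tau)\in\mathcal P_+$ minimizing $\sum_j\tau_j$. Let $(S,\mathbf t)\in\mathcal P$ be arbitrary, and put $(\Delta,\mathbf s)=(P-S,\mathbf t-\boldsymbol\tau)\in\mathcal L$. By Lemma 2, the pair $(P+\Delta^-,\boldsymbol\tau-\mathbf s^-)$ satisfies the equation defining $\mathcal P$. Its first component is positive semidefinite, and its second is $\min(\boldsymbol\tau,\mathbf t)\in\prod_jI_j$. It therefore lies in $\mathcal P_+$, and minimality gives $\mathbf s^-=0$.

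The cone $\{(\Delta,\mathbf s)\in\mathcal L:\mathbf s\ge0\}$ is polyhedral. Fix finitely many generators $(\Delta_i,\mathbf s_i)$. By Lemma 2, $\Delta_i\succeq0$. We have shown that every point of $\mathcal P$ has the form

$$(S,\mathbf t)=\Big(P-\sum_i\alpha_i\Delta_i,\ \boldsymbol\tau+\sum_i\alpha_i\mathbf s_i\Big),\qquad\alpha\ge0.\tag{4}$$

Replacing $\alpha$ by any $\alpha'$ with $0\le\alpha'\le\alpha$ keeps the point in $\mathcal P$. Indeed, the equation is preserved, and each new $t_j$ lies between $\tau_j$ and the old $t_j$.

**Step 3: repairing the semidefinite constraint.** Suppose that the point (4) lies in $\mathcal P$ and $S\succeq-\eta I$. We construct a point of $\mathcal P_+$ whose first component is within $O(\eta)$ of $S$.

Call $i$ *bad* if $\Delta_i$ does not vanish on $\ker P$. For each bad $i$, fix a unit vector $\mathbf v_i\in\ker P$ with $\mathbf v_i^\top\Delta_i\mathbf v_i>0$. Then

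$$\alpha_i\,\mathbf v_i^\top\Delta_i\mathbf v_i\le-\mathbf v_i^\top S\mathbf v_i\le\eta,$$

so $\alpha_i=O(\eta)$.

Let $Q$ be the sum of $\alpha_i\Delta_i$ over the other indices. It vanishes on $\ker P$ and satisfies $0\preceq Q\preceq P+\eta I$. Hence $Q\preceq(1+\eta/\mu)P$, where $\mu$ is the least positive eigenvalue of $P$ (take $\mu=1$ if $P=0$).

Set the bad coefficients to zero and divide the others by $1+\eta/\mu$. By Step 2 the new point lies in $\mathcal P$, and its first component is $S'=P-Q/(1+\eta/\mu)\succeq0$. Moreover,

$$S'-S=\sum_{i\text{ bad}}\alpha_i\Delta_i+\frac{\eta/\mu}{1+\eta/\mu}\,Q=O(\eta).$$

**Step 4: conclusion.** Let $X\in\mathcal S_\epsilon$ and $\eta=\sqrt{F(X)-F_*}$. By (2), (3) and Lemma 1, there are $S_0\succeq0$ and $\mathbf t_0\in\prod_jI_j$ with

$$X=LS_0R^\top+O(\eta),\qquad C-AX=U\operatorname{Diag}(\mathbf t_0)+O(\eta).$$

Hoffman's bound gives $(S,\mathbf t)\in\mathcal P$ with $S=S_0+O(\eta)$. In particular, $S\succeq-O(\eta)I$. Step 3 now yields a minimizer $LS'R^\top$ within $O(\eta)$ of $X$. $\square$

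## 3 Proof of Proposition 2

The range of $L$ lies in that of $A^\top$. Thus a unit vector $\mathbf z\in\ker A$ is orthogonal to the columns of every minimizer. Take a nonzero minimizer $X_*$, with a singular value $\rho>0$ and corresponding right singular vector $\mathbf v$. The matrix $X_s=X_*+s\mathbf z\mathbf v^\top$ satisfies

$$\operatorname{dist}(X_s,\Omega_*)\ge|s|,\qquad F(X_s)-F_*=\lambda\big(\sqrt{\rho^2+s^2}-\rho\big)=O(s^2).$$

Hence $\theta_*(F)\le1/2$, and Theorem 1 gives equality. $\square$

## 4 Proof of Theorem 3

If $\ell(\mathbf e)=\|T\mathbf e\|_2$, apply Theorem 1 to the data $(TA,TC)$. Assume from now on that $\ell$ is not induced by an inner product. Then neither is its dual norm $\nu$.

**Lemma 3.** *There are points $\mathbf u_1,\mathbf u_2$ at which $\nu$ equals $1$ and is differentiable, such that the gradients $\mathbf z_j=\nabla\nu(\mathbf u_j)$ satisfy $\mathbf u_2^\top\mathbf z_1<0<\mathbf u_1^\top\mathbf z_2$.*

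*Proof.* A vector $\mathbf x$ is Birkhoff orthogonal to $\mathbf y$ if $\nu(\mathbf x+t\mathbf y)\ge\nu(\mathbf x)$ for all $t$. Equivalently, $\mathbf g^\top\mathbf y=0$ for some $\mathbf g\in\partial\nu(\mathbf x)$. James [8] proved that, in dimension at least three, this relation is symmetric only if the norm is induced by an inner product. So we can choose nonzero $\mathbf x,\mathbf y$ and such a $\mathbf g$, with $\mathbf h^\top\mathbf x\ne0$ for every $\mathbf h\in\partial\nu(\mathbf y)$. These numbers have one sign by convexity. After negating $\mathbf x$ and $\mathbf g$ if necessary, they are positive.

The sets

$$\mathcal O_\pm=\{(\mathbf p,\mathbf q):\ \pm\mathbf h^\top\mathbf q>0\text{ for all }\mathbf h\in\partial\nu(\mathbf p)\}$$

are open, because $\partial\nu$ is bounded and has a closed graph. We have $(\mathbf y,\mathbf x)\in\mathcal O_+$. For small $a,b>0$, put $\mathbf y'=\mathbf y-a\mathbf x$ and $\mathbf x'=\mathbf x-b\mathbf y'$. Then $(\mathbf y',\mathbf x')\in\mathcal O_+$. For $\mathbf h\in\partial\nu(\mathbf x')$, monotonicity of $\partial\nu$ gives

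$$\mathbf h^\top\mathbf y'\le\mathbf g^\top\mathbf y'=-a\,\nu(\mathbf x)<0.$$

Thus $(\mathbf x',\mathbf y')\in\mathcal O_-$. Points of differentiability are dense, so we may perturb $\mathbf x',\mathbf y'$ to such points and normalize them. $\square$

*Proof of Theorem 3.* Let $U=[\mathbf u_1,\mathbf u_2]$, $Z=[\mathbf z_1,\mathbf z_2]$ and $G=U^\top Z$. The matrix $G$ has unit diagonal and $G_{12}G_{21}<0$, so it is invertible. Differentiability at $\mathbf u_j$ implies that $\ell(\mathbf e)-\mathbf u_j^\top\mathbf e$ vanishes exactly on the ray $\mathbb R_+\mathbf z_j$.

The matrix $G\operatorname{Diag}(\mathbf t)$ is symmetric exactly when it is a multiple of

$$\Delta=G\operatorname{Diag}(G_{12},G_{21})=\begin{pmatrix}G_{12}&G_{12}G_{21}\\G_{12}G_{21}&G_{21}\end{pmatrix}.$$

The diagonal entries of $\Delta$ have opposite signs. Hence $\Delta$ is invertible, and there is a unit vector $\mathbf v$ with $\mathbf v^\top\Delta\mathbf v=0$ and $v_1v_2\neq0$. Set

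$$P=I-\mathbf v\mathbf v^\top,\qquad A=ZG^{-1},\qquad C=AP+Z,\qquad\lambda=1.$$

Then $W=A^\top U=I$. The residual of $X(\mathbf t)=P+G\operatorname{Diag}(\mathbf t)$ is $Z\operatorname{Diag}(\mathbf 1-\mathbf t)$. So $U$ is a certificate, $P$ is optimal, and

$$F(X(\mathbf t))-F_*=\|X(\mathbf t)\|_*-\operatorname{tr}X(\mathbf t)\qquad\text{for }\mathbf t\le\mathbf 1.\tag{5}$$

By (2) and the injectivity of $A$, every minimizer is a positive semidefinite matrix of the form $X(\mathbf t)$, hence of the form $P+s\Delta$. Since $\mathbf v^\top(P+s\Delta)\mathbf v=0$, semidefiniteness gives $s\Delta\mathbf v=0$. Thus $P$ is the only minimizer.

Choose $j$ with $(G^\top\mathbf v)_j\neq0$. Let $N=G\operatorname{Diag}(\mathbf i_j)$, where $\mathbf i_j$ is the $j$-th coordinate vector. Then $\mathbf v^\top N\mathbf v\ne0$. At the origin, the function $\det(P+s\Delta+\gamma N)$ vanishes and has partial derivatives $\mathbf v^\top\Delta\mathbf v=0$ and $\mathbf v^\top N\mathbf v\neq0$. The implicit function theorem gives $\gamma(s)=O(s^2)$ such that $X_s=P+s\Delta+\gamma(s)N$ has rank one. For a $2\times2$ matrix of rank one,

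$$\|X\|_*^2=\|X\|_F^2=(\operatorname{tr}X)^2+(X_{12}-X_{21})^2.$$

The trace of $X_s$ tends to $1$, and its antisymmetric part is $O(s^2)$. By (5), $F(X_s)-F_*=O(s^4)$, whereas $\|X_s-P\|_F\sim|s|\,\|\Delta\|_F$. $\square$

## 5 Proof of Theorem 4

We begin with a semidefinite completion problem whose unknown entries form a matching.

**Lemma 4.** *Let $J\in\mathbb S^2$ have eigenvalues $\pm1$. Let $\mathcal D\subset\mathbb S^{4k}$ consist of the block diagonal matrices $\bigoplus_{i=1}^k(\delta_iJ\oplus\delta_i'J)$. There is $P\succeq0$ such that:*

*(a) if $D\in\mathcal D$ and $P+D\succeq0$, then $D=0$;*

*(b) for each $s\in(0,1]$, some $D\in\mathcal D$ satisfies $\|D\|_2=s/8$ and $P+D\succeq-(s^{2^k}/8)I$.*

*Proof.* After an orthogonal change of basis in each block, $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For $\mathbf y=(y_0,\dots,y_k)$, let $\Gamma\mathbf y\in\mathbb R^{4k}$ have $(y_{i-1}+y_i,\ y_i,\ y_{i-1},\ y_i)$ as its $i$-th group of four coordinates. Let $P$ be the orthogonal projector whose kernel is the range of $\Gamma$. For $D\in\mathcal D$,

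$$(\Gamma\mathbf y)^\top(P+D)\Gamma\mathbf y=2\sum_{i=1}^k\big[\delta_iy_i^2+(\delta_i+\delta_i')y_{i-1}y_i\big].\tag{6}$$

(a) Suppose that the parameters with index below $i$ vanish. Take $y_{i-1}=1$ and all other coordinates zero. Then (6) is zero, so $D\Gamma\mathbf y=(P+D)\Gamma\mathbf y=0$. The $i$-th group of this vector is $(0,\delta_i,0,\delta_i')$. Induction gives $D=0$.

(b) Put $\delta_i=s^{2^{k-i}}/8$ for $0\le i\le k$, and $\delta_i'=-\delta_i$. Then $\delta_{i-1}=8\delta_i^2\le\delta_i$, and

$$\|D\Gamma\mathbf y\|_2^2\le\sum_{i=1}^k\delta_i^2(3y_{i-1}^2+4y_i^2).$$

Write any vector as $\mathbf v=\Gamma\mathbf y+\mathbf w$ with $P\mathbf w=\mathbf w$. Using (6) and $\|D\|_2\le1/2$,

$$\begin{aligned}\mathbf v^\top(P+D)\mathbf v&\ge\tfrac12\|\mathbf w\|_2^2+2\mathbf w^\top D\Gamma\mathbf y+2\sum_{i=1}^k\delta_iy_i^2\\&\ge2\sum_{i=1}^k\delta_iy_i^2-2\|D\Gamma\mathbf y\|_2^2\\&\ge\sum_{i=1}^k\big(\delta_iy_i^2-\delta_{i-1}y_{i-1}^2\big)\ \ge\ -\delta_0y_0^2 .\end{aligned}$$

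Finally, $|y_0|\le\|\Gamma\mathbf y\|_2\le\|\mathbf v\|_2$. $\square$

*Proof of Theorem 4.* Let $q$ be the conjugate exponent of $p$, and let $Q_\alpha$ denote the plane rotation by $\alpha$. Put $\alpha=\pi/6$. Define $\alpha'\in[0,\pi/2)$ by $\tan\alpha'=(\tan\alpha)^{q-1}$, with $\alpha'=0$ if $p=1$. Since $p\ne2$, the angle $\omega=\alpha'-\alpha$ has $\sin\omega\ne0$. Set

$$W=I_{2k}\otimes Q_\alpha,\quad Z=I_{2k}\otimes Q_{\alpha'},\quad\lambda=1/\|(\cos\alpha,\sin\alpha)\|_q,\quad U=\lambda W.$$

Each $\mathbf u_j$ has $\ell_q$ norm one. By the equality case of Hölder's inequality, $\|\mathbf e\|_p-\mathbf u_j^\top\mathbf e$ vanishes exactly on $\mathbb R_+\mathbf z_j$.

The matrix $Q_\omega\operatorname{Diag}(a,b)$ is symmetric exactly when $b=-a$. It then equals $aJ$, where $J=Q_\omega\operatorname{Diag}(1,-1)$ is a reflection. Therefore the symmetric matrices of the form $W^\top Z\operatorname{Diag}(\mathbf t)$ are exactly the elements of $\mathcal D$.

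Take $P$ from Lemma 4, and let $A=I$ and $C=WP+Z$. Then $U$ is a certificate and $WP$ is optimal. By (2), every minimizer equals $W(P+D)$ with $D\in\mathcal D$ and $P+D\succeq0$. By Lemma 4(a), $WP$ is the only minimizer.

For $D$ as in Lemma 4(b), the residual columns of $X_s=W(P+D)$ are positive multiples of the $\mathbf z_j$. Hence

$$F(X_s)-F_*=\lambda\big(\|P+D\|_*-\operatorname{tr}(P+D)\big)\le\lambda k\,s^{2^k},$$

while $\|X_s-WP\|_F\ge s/8$. Let $s\to0$. $\square$

## 6 Proof of Theorem 5

Part (a) rests on the facial reduction argument of [10, 11], which we give in the form needed here.

**Lemma 5.** *Let $\mathcal P\subset\mathbb S^r$, $r\ge1$, be a polyhedron whose positive semidefinite part $\mathcal P_+$ is nonempty. For $S\succeq0$ in a bounded set and $\eta=\operatorname{dist}(S,\mathcal P)$, we have $\operatorname{dist}(S,\mathcal P_+)=O(\eta^{2^{1-r}})$. If $\mathcal P$ contains a positive definite matrix, the bound is $O(\eta)$.*

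*Proof.* Suppose that $S_0\in\mathcal P$ and $S_0\succeq\mu I$ with $\mu>0$. If $S'$ is the projection of $S$ onto $\mathcal P$, then $(\mu S'+\eta S_0)/(\mu+\eta)$ lies in $\mathcal P_+$ and is within $O(\eta)$ of $S$. For $r=1$, Hoffman's bound applies.

In the remaining case, separation gives a nonzero $Y\succeq0$ with $\langle Y,\cdot\rangle\le0$ on $\mathcal P$. Let $\mathbf v$ be a unit eigenvector of $Y$ with positive eigenvalue. Every element of $\mathcal P_+$ annihilates $\mathbf v$, and $\mathbf v^\top S\mathbf v=O(\eta)$. Since $\|S\mathbf v\|_2^2\le\|S\|_2\,\mathbf v^\top S\mathbf v$, the compression of $S$ to $\mathbf v^\perp$ is within $O(\sqrt\eta)$ of $S$. By Hoffman's bound, it is also within $O(\sqrt\eta)$ of $\{S'\in\mathcal P:S'\mathbf v=0\}$. Apply induction on $\mathbf v^\perp$. $\square$

*Proof of Theorem 5(a).* Fix a certificate. If $r=0$, Lemma 1 gives the exponent $1/2$. Otherwise, let $\mathcal P$ be the set of $S\in\mathbb S^r$ for which every $g_j$ vanishes at the corresponding residual of $LSR^\top$. Each $g_j$ is nonnegative and is a maximum of finitely many linear functions. So $\mathcal P$ is a polyhedron, and $\Omega_*=L\mathcal P_+R^\top$.

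Let $X\in\mathcal S_\epsilon$ and $\eta=\sqrt{F(X)-F_*}$. Lemma 1 gives $S\succeq0$ with $X=LSR^\top+O(\eta)$. By (2), $S$ violates the inequalities defining $\mathcal P$ by $O(\eta)$. Hoffman's bound and Lemma 5 give

$$\operatorname{dist}(X,\Omega_*)=O\big((F(X)-F_*)^{2^{-r}}\big).$$

Since $r\le k$, the claim follows. $\square$

*Proof of Theorem 5(b).* Let $\mathbf i_j$ be the coordinate vectors of $\mathbb R^d$. Put $\mathbf a_j=2\mathbf i_{j+1}-\mathbf i_j$ for $j<k$ and $\mathbf a_k=\mathbf i_k$. Consider

$$H(X)=\Big(\|X\|_*-\sum_{j=1}^kX_{jj}\Big)+\sum_{j=1}^k|\mathbf a_j^\top\mathbf x_j-1|\ \ge\ 0.$$

**The minimizer.** Suppose that $H(X)=0$. By Lemma 1, $X$ is the Gram matrix of some vectors $\mathbf b_1,\dots,\mathbf b_k$, padded with zeros. The equations $\mathbf a_j^\top\mathbf x_j=1$ read

$$\|\mathbf b_k\|_2=1,\qquad\|\mathbf b_{j+1}-\mathbf b_j\|_2^2=\|\mathbf b_{j+1}\|_2^2-1\quad(j<k).$$

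By downward induction, all $\mathbf b_j$ coincide. So the unique zero of $H$ is the padded all-ones matrix $X_*$.

**A flat curve.** Let $k\ge2$ and $0<s\le1/6$. Define

$$w_j=\frac{1+s^{2^{j-1}}}{1-s^{2^{j-1}}}\quad(1\le j\le k),\qquad\mathbf v=(w_1,\dots,w_{k-1},1/w_k).$$

Then $w_{j+1}=(w_j+1/w_j)/2$. The padded matrix $X_s=\mathbf w\mathbf v^\top$ therefore satisfies all the equations $\mathbf a_j^\top\mathbf x_j=1$, and

$$H(X_s)=\|\mathbf w\|_2\|\mathbf v\|_2-\mathbf w^\top\mathbf v\le\tfrac12\|\mathbf w-\mathbf v\|_2^2=\frac{8s^{2^k}}{(1-s^{2^k})^2}.$$

On the other hand, $\|X_s-X_*\|_F\ge w_1^2-1\ge4s$. For $k=1$, take the row or column $X_s=(1,s,0,\dots,0)$. It is at distance $s$ from $X_*$ and has $H(X_s)\le s^2/2$. In both cases, $X_s$ lies in the box $\mathcal B=\{X:|X_{ij}|\le2\}$, and $X_*$ lies in its interior.

**Realization with the $\ell_1$ loss.** Let $\lambda=2$. For each $j\le k$, give $A$ two rows equal to $\mathbf a_j^\top$ and two rows equal to $\mathbf i_j^\top$. In column $j$ of $C$, assign these pairs the entries $(1,1)$ and $(6,6)$. In every other column, assign each pair $(6,-6)$. On $\mathcal B$, the pairs contribute $2|\mathbf a_j^\top\mathbf x_j-1|+12-2X_{jj}$ in column $j$ and constants elsewhere. Thus $F=2H+\text{const}$ on $\mathcal B$.

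**Realization with the $\ell_\infty$ loss.** Let $\lambda=1$. For each $j\le k$, use the rows $(\mathbf i_j\pm\mathbf a_j)^\top$, with entries $20\pm1$ in column $j$ of $C$ and $0$ elsewhere. Add a zero row to $A$, with all its entries in $C$ equal to $10$. On $\mathcal B$, the two designated residuals in column $j\le k$ are at least $11$, and all other residuals have magnitude at most $10$. The loss is therefore $20-X_{jj}+|\mathbf a_j^\top\mathbf x_j-1|$ for $j\le k$, and $10$ for $j>k$. Thus $F=H+\text{const}$ on $\mathcal B$.

In both cases, convexity makes $X_*$ the unique global minimizer. The curve $X_s$ gives $\theta_*(F)\le2^{-k}$, and part (a) gives equality. The numerical example in Section 5 is $k=5$, $s=1/6$. $\square$

## 7 Proof of Proposition 6

Let $\nu$ be the dual norm of $\ell$, and let

$$\mathcal U=\{U:\|A^\top U\|_2\le\lambda\}\cap\{U:\nu(\mathbf u_j)\le1\text{ for all }j\}.$$

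This set does not depend on $C$, and $U=0$ satisfies all its constraints strictly. By the sum and chain rules [4, Theorems 23.8 and 23.9], its normal cone at $U$ is $A\mathcal K+\mathcal N$, where $\mathcal N=\{E:g_j(\mathbf e_j)=0\text{ for all }j\}$. If $U$ is a certificate for $C$, then (2) shows that $C$ belongs to this cone.

For any convex function, the union of the relative boundaries of all its subdifferentials is Lebesgue null [2, Theorem 3.3]. Apply this to the indicator function of $\mathcal U$. For almost every $C$ and any certificate for it,

$$C\in\operatorname{ri}(A\mathcal K+\mathcal N)=A\operatorname{ri}\mathcal K+\operatorname{ri}\mathcal N.$$

If $r=0$, Lemma 1 gives the result. Otherwise, the polyhedron $\mathcal P$ in the proof of Theorem 5(a) contains a positive definite matrix. Repeating that proof with the linear bound of Lemma 5 gives $\theta=1/2$. $\square$
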